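# Linearized Defender-Attacker-Target Game with Bounded Controls: Feedback Solution for an Attacker That Outmaneuvers the Target

Claude

*Autonomous unpublished manuscript*

**Abstract**

A planar linearized defender-attacker-target engagement is studied. All three vehicles have hard control bounds and linear controllers of arbitrary order. The attacker must hit the target and, subject to this, maximizes the defender's miss distance. The defender and the target cooperate. It is assumed that the attacker always has at least as much control authority over the attacker-target miss as the target has; for a non-moving target this is automatic. The game is shown to have a value, which is determined exactly by scalar subgames and a one-player reachability problem. A threshold strategy is $\varepsilon$-optimal for the defender and the target. If the ramp response of the attacker's controller is nonnegative, it is optimal for the attacker to home on the target and then commit once to a side of the defender, and a continuous saturated feedback is $\varepsilon$-optimal for its opponents. The value is found explicitly for a non-moving target with arbitrary controllers, and for a maneuvering target when the attacker's controller is a cascade of first-order lags.

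# 1 Introduction

In a defender-attacker-target problem, the attacker has to pass an interceptor and afterwards hit a target. One bounded control serves both purposes, so an evasive maneuver must later be undone. The basic question is how large a miss the attacker can force on the defender without losing the target.

For two vehicles, the linearized game with bounded controls reduces to one scalar state, and its feedback solution is classical (Gutman, 1979; Shinar, 1981). With three vehicles the reduced state is two-dimensional, and neither side has a convex terminal set. Nonconvexity also arises with two pursuers and one evader. That game was studied numerically in (Ganebny, Kumkov, Le Ménec, & Patsko, 2012), and analytically for first-order dynamics in (Hayoun & Shima, 2017).

Much of the work on target defense uses other models. In (Shima, 2011), the attacker's guidance law is known to its opponents. In (Perelman, Shima, & Rusnak, 2011), the control bounds are replaced by quadratic penalties. In (Garcia, Casbeer, & Pachter, 2020), the players have simple motion. In (Israeli, Shaferman, & Golan, 2026), a nonlinear aerodynamic model is treated by solving the necessary conditions numerically.

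Two works on the linearized game with hard bounds are closest to ours. In (Lipman & Shinar, 1995), it is solved for a non-moving target, a first-order defender and a zero-order attacker. In (Rubinsky & Gutman, 2014), the target maneuvers and the controllers are of zero order. That work takes the attacker's viewpoint and gives conditions under which a bang-bang strategy, switching between evasion and pursuit, succeeds.

Our starting point is (Turetsky & Glizer, 2018). There, controllers of arbitrary order are handled by two zero-effort miss variables, and the attacker's mission becomes a terminal inequality constraint. The target does not move, the bounds are softened to penalties, partly to avoid chattering, and the solution is open-loop. Feedback strategies and the effect of the penalties on the control bounds are left for future work.

In the present paper, we keep that reduction, restore the hard bounds, and let the target maneuver. Assuming that the attacker outmaneuvers the target in the sense of (3) below, we prove the following.

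1. For arbitrary controllers, including non-minimum-phase ones, the game reduces exactly to scalar subgames and a one-player reachability problem (Theorem 1).
2. If the attacker's ramp response is nonnegative, homing followed by a single commitment is optimal for the attacker. Its opponents approach the value by a continuous feedback that respects the bounds (Theorem 2).
3. The value has an explicit formula for a non-moving target and arbitrary controllers (Theorem 3). It also has one for a maneuvering target, under a monotonicity condition on the attacker alone (Theorem 4). Every cascade of first-order lags satisfies this condition.

We know of no earlier exact solution for controllers of arbitrary order, even with a non-moving target. The main tool is a comparison of motions, in the spirit of the theorem of (Kamke, 1932) on quasimonotone systems. The idea of matching a bang-bang law by a continuous feedback comes from the two-vehicle result of (Turetsky & Glizer, 2005).

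Section 2 states the game, and Section 3 treats the scalar subgames. The general solution is in Section 4, the continuous feedback in Section 5, and the formulas for the value in Section 6. Section 7 contains special cases and examples, and Section 8 concludes.

# 2 Problem Statement

## 2.1 Pursuit-evasion model

The engagement is planar, the speeds are constant, and the motion is linearized about a nominal collision geometry. The indices $p$, $e$, $T$ denote the defender (pursuer), the attacker (evader) and the target. The lateral displacements satisfy

$$\ddot y_i=\bar c_i^{\top}\bar x_i+\bar d_iu_i,\qquad \dot{\bar x}_i=\bar A_i\bar x_i+\bar b_iu_i,\qquad |u_i|\le a_i^{\max},\qquad i=p,e,T, \tag{1}$$

with scalar controls $u_i$ and internal states $\bar x_i$ of any dimensions. A non-moving target has $a_T^{\max}=0$.

The attacker passes the defender at $t_f$ and reaches the target at $t_f+t_c$, where $t_c>0$. It must ensure $|y_e-y_T|\le r$ at $t_f+t_c$, for a given $r\ge0$. Subject to this, it maximizes $|y_e(t_f)-y_p(t_f)|$. The defender and the target form the *team*, which has the opposite aim.

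## 2.2 Game reduction

Following (Turetsky & Glizer, 2018), let $z(t)$ and $w(t)$ be the values of $y_e(t_f)-y_p(t_f)$ and $y_e(t_f+t_c)-y_T(t_f+t_c)$ that would result if all controls vanished after $t$. Let $\psi_i$ be the impulse response from $u_i$ to $y_i$, that is, the ramp response of the controller. It is analytic, and we assume $a_e^{\max}\psi_e\not\equiv0$. Then

$$\dot z=\psi_e(t_f-t)u_e-\psi_p(t_f-t)u_p,\qquad \dot w=\psi_e(t_f+t_c-t)u_e-\psi_T(t_f+t_c-t)u_T .$$

After scaling the controls and absorbing signs into them, this becomes

$$\dot z=a(t)u+b(t)v,\qquad \dot w=c(t)v+d(t)s,\qquad |u|,|v|,|s|\le1. \tag{2}$$

Here $u$, $v$, $s$ are the measurable controls of the defender, the attacker and the target, and

$$a=a_p^{\max}|\psi_p(t_f-t)|,\qquad b=a_e^{\max}\psi_e(t_f-t)\operatorname{sign}\psi_e(t_f+t_c-t),$$

$$c=a_e^{\max}|\psi_e(t_f+t_c-t)|,\qquad d=a_T^{\max}|\psi_T(t_f+t_c-t)|.$$

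Thus $a,d\ge0$ and $c>0$ almost everywhere, while $b$ may change sign. Throughout the paper we assume

$$c(t)\ge d(t),\qquad 0\le t\le t_f+t_c. \tag{3}$$

Put

$$\mu(t)=r+\int_t^{t_f+t_c}(c-d),\qquad m=\mu(t_f),\qquad q=\mu(t)-w .$$

The function $\mu$ is nonincreasing, and

$$\dot q=d(1-s)-c(1+v),\qquad \dot\mu+\dot w=d(1+s)-c(1-v). \tag{4}$$

If $|w|>\mu$ at some instant, the target escapes by using $s=\operatorname{sign}w$.

By *homing* we mean that the attacker uses $v=-\operatorname{sign}w$ until $w$ vanishes, and then holds $w=0$ by $v=-d(t)s/c(t)$. Writing $x^+=\max\{x,0\}$, homing gives

$$|w(t')|\le\big(|w(t)|-\mu(t)+\mu(t')\big)^+,\qquad t'\ge t. \tag{5}$$

Hence the attacker can complete its mission after $t_f$ exactly when

$$|w(t_f)|\le m. \tag{6}$$

For $d\equiv0$ and $r=0$, this is the constraint of (Turetsky & Glizer, 2018). The *Reduced Game* consists of the dynamics (2) on $[0,t_f]$, the payoff $|z(t_f)|$ and the attacker's constraint (6). A motion is *feasible* if it stays in

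$$\mathcal D=\{(t,w):\ 0\le t\le t_f,\ |w|\le\mu(t)\}.$$

By symmetry, we take the initial position $(z_0,w_0)$ with $0\le w_0\le\mu(0)$, and write $q_0=\mu(0)-w_0$.

A strategy is a nonanticipative map from the opponent's controls to one's own. It has *delay* if, for some finite partition of the time interval, its control on each step depends only on the opponent's controls before that step. The team uses strategies with delay, so each pair of strategies generates a unique motion. An attacker's strategy is *admissible* if it ensures (6) against all $u,s$. By (4), all its motions are then feasible.

The attacker *guarantees* $l$ if some admissible strategy yields $|z(t_f)|\ge l$ for all $u,s$. The team *guarantees* $l$ if some strategy yields $|z(t_f)|\le l$ on all its feasible motions. No level guaranteed by the attacker exceeds a level guaranteed by the team. If the supremum of the former equals the infimum of the latter, this number is the *value* $V$.

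The value also decides the game of kind, apart from the borderline case. If the defender's lethal radius is less than $V$, the attacker survives and hits the target. If it is greater than $V$, the team ensures that the attacker is intercepted or misses.

## 2.3 Solution stages

We first study the subgames in which the attacker has committed to the sign of $z(t_f)$. For a level $l$, they determine the last instant at which an uncommitted attacker with $w=0$ is sure to achieve $l$ on one side or the other. Before this instant the team must also keep $w$ away from zero. We show that it does best by departing from a fixed control only when forced to.

# 3 One-Sided Subgames

## 3.1 Scalar subgames

We use the following classical theorem (Krasovskii & Subbotin, 1988). *A fixed-duration game with linear dynamics, continuous coefficients, compact control sets and a continuous terminal payoff has a value. Each side guarantees this value, up to any $\varepsilon>0$, by a sampled-data feedback.* Such a feedback is a strategy with delay. The sign changes leading to (2) only relabel the controls, so the theorem applies to (2).

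Fix $t_1\le t_f$ and $\kappa\in\{-1,1\}$. Let either $I(t)=[-\mu(t),\mu(t)]$ for all $t$, or $I(t)=(-\infty,\mu(t)]$ for all $t$. Let $\varphi$ be uniformly continuous on $I(t_1)$. In the *scalar subgame*, the attacker plays against the target from a position $(t,w)$ with $t\le t_1$ and $w\in I(t)$. It must ensure $w(t_1)\in I(t_1)$, and it maximizes

$$\kappa\int_t^{t_1}bv+\varphi(w(t_1)). \tag{7}$$

Let $\rho(t,w)$ be the supremum of the payoffs it can guarantee. Homing is admissible here, so $\rho$ is finite.

**Lemma 1** *(i) The function $\rho$ is continuous. If $\varphi=0$ and $\inf_{[0,t_f]}c>0$, it is Lipschitz in $w$, uniformly in $t$.*

*(ii) The supremum defining $\rho$ is attained.*

*(iii) For every $(t,w)$ and $\varepsilon>0$, the target has a strategy with delay, called an $\varepsilon$-reply, such that on all its motions*

$$\kappa\int_t^{\sigma}bv+\rho(\sigma,w(\sigma))\le\rho(t,w)+\varepsilon\qquad\text{whenever }\sigma\in[t,t_1],\ w(\sigma)\in I(\sigma).$$

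**Proof.** (i) Let $w<w'$ belong to $I(t)$, and take a strategy admissible from $w$. From $w'$, use $v=-1$ until the motion meets the one that this strategy generates from $w$ against the same $s$. Follow the strategy afterwards. Before the meeting, $q$ is nondecreasing and the new motion lies above the old one. So the new strategy is admissible. In the same way, the control $v=1$ transfers a strategy from $w'$ to $w$.

In both constructions the terminal points differ by at most $w'-w$, and the two controls satisfy $\int c|v-v'|\le w'-w$. For every $\delta>0$, therefore,

$$\int|b|\,|v-v'|\le\|b\|_\infty\Big(2\operatorname{meas}\{t\le t_f: c(t)<\delta\}+\frac{w'-w}{\delta}\Big).$$

This gives a modulus of continuity in $w$ that is independent of $t$. It also gives the Lipschitz assertion.

Now let $t<t'$. Homing on $[t,t']$ leads to a point of $I(t')$ within $O(t'-t)$ of $w$. So does any admissible strategy played against $s=0$, and its continuation is admissible from that point. Up to $O(t'-t)$, these two facts bound $\rho(t,w)$ from below and from above by values of $\rho(t',\cdot)$ at such points. Joint continuity follows.

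(ii) Extend $\varphi$ by constants outside $I(t_1)$. Drop the constraint and subtract $K\operatorname{dist}(w(t_1),I(t_1))$ from (7). By the classical theorem, this penalized game has a value $\rho_K$. We have $\rho_K\ge\rho$, and $\rho_K$ decreases to a limit $\rho_\infty\ge\rho$ as $K\to\infty$.

The attacker's controls form a weakly compact subset of $L_2$. Nonanticipativity is a closed condition in the product topology, so the strategies form a compact set by Tychonoff's theorem. For fixed $s$, the penalized payoff is weakly continuous in $v$. Hence the strategies guaranteeing $\rho_\infty-1/K$ in the $K$-th game form a nonempty closed set, and these sets decrease with $K$. A common element is admissible and guarantees $\rho_\infty$. Thus $\rho=\rho_\infty$, and it is attained.

(iii) Take $K$ with $\rho_K\le\rho+\varepsilon/2$, and a target's strategy with delay that guarantees $\rho_K+\varepsilon/2$. If the inequality failed at $\sigma$, the attacker could switch there to a strategy from (ii). It would then receive more than $\rho+\varepsilon$ and pay no penalty, which is impossible. $\square$

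## 3.2 Commitment to a side

Let $R(t,w)$ be the function $\rho$ for $t_1=t_f$, $I=[-\mu,\mu]$, $\kappa=1$ and $\varphi=0$. It is concave in $w$, because a convex combination of admissible strategies is admissible from the same combination of initial points. For $\kappa=-1$, symmetry gives $\rho=R(t,-w)$. With $A(t)=\int_t^{t_f}a$, define

$$V_\pm(t,z,w)=\pm z-A(t)+R(t,\pm w),\qquad P(t,w)=\tfrac12(V_++V_-). \tag{8}$$

By Lemma 1(ii), the attacker can ensure both (6) and $\pm z(t_f)\ge V_\pm(t,z,w)$. When it starts such a strategy, we say that it *commits* to the side $\pm$.

By Lemma 1(iii), the control $u=\mp1$ together with an $\varepsilon$-reply keeps $V_\pm$ from growing by more than $\varepsilon$ along feasible motions. At $t_f$ we have $\max V_\pm=|z|$ and $P=0$.

The function $P$ does not depend on $z$. It is even and concave in $w$, so it is nonincreasing in $|w|$. Since $\max V_\pm\ge P$, the attacker can guarantee $P(t,w)$ wherever the defender is.

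**Lemma 2** *Let $d\equiv0$ or $b\ge0$. Then*

$$R(t,w)=\max\Big\{\int_t^{t_f}bv:\ \text{the motion from }(t,w)\text{ with }s\equiv1\text{ stays in }\mathcal D\Big\}. \tag{9}$$

*Along feasible motions, $V_+$ does not increase while $(u,s)=(-1,1)$, and $V_-$ does not increase while $(u,s)=(1,-1)$. If $b\ge0$, then $R$ is nonincreasing in $w$.*

**Proof.** The maximum exists by weak compactness. Playing an admissible strategy against $s\equiv1$ gives the inequality "$\le$" in (9). For $d\equiv0$ the reverse inequality is clear.

For $b\ge0$ we use the reflection map of (Skorokhod, 1961). Let $v^\circ$ be a maximizer, and let $p^\circ\ge0$ be the function $\mu+w$ along its motion. For arbitrary $s$, let $\tilde p$ be the function $\mu+w$ generated by $v^\circ$ and $s$. By (4),

$$-c(1-v^\circ)\le\dot{\tilde p}\le\dot p^\circ .$$

Put $k(\sigma)=\max_{t\le\tau\le\sigma}(-\tilde p(\tau))^+$. Then $0\le\dot k\le c(1-v^\circ)$, so $v=v^\circ+\dot k/c$ is a nonanticipative control with values in $[v^\circ,1]$. It generates $\mu+w=\tilde p+k$, and

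$$0\le\tilde p(\sigma)+k(\sigma)=\max\Big\{\tilde p(\sigma),\ \max_{\tau\le\sigma}\big(\tilde p(\sigma)-\tilde p(\tau)\big)\Big\}\le p^\circ(\sigma)\le2\mu(\sigma).$$

This strategy is admissible and earns at least $\int bv^\circ$, which proves (9).

The assertion on $V_+$ is Bellman's principle for (9), and the one on $V_-$ is its mirror image. Finally, in the proof of Lemma 1(i), the transfer of a strategy to a lower initial point only increases $v$. For $b\ge0$ it cannot lower the payoff. $\square$

# 4 Solution of the Reduced Game

## 4.1 The critical instant

Fix a level $l>0$. If $P(t,0)\ge l$ for some $t$, define

$$t^*=\max\{t\in[0,t_f]:\ P(t,0)\ge l\},\qquad q^*=\mu(t^*).$$

Then $t^*<t_f$, $P(t^*,0)=l$, and $P\le l$ for all $t\ge t^*$.

Suppose that $w\ge0$ and $q\ge q^*$ at some $t\le t^*$. By (5), homing gives $w(t^*)=0$, and a commitment at $t^*$ guarantees $l$. Thus the case of interest is $q_0<q^*$, and up to $t^*$ the play takes place in the strip

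$$S=\{(t,w):\ 0\le t\le t^*,\ 0\le\mu(t)-w\le q^*\}.$$

Note that $w\ge0$ on $S$. For a general $b$, the functions $V_\pm$ need not have the monotonicity that we require on $S$. The next lemma replaces them.

**Lemma 3** *Let $q_0<q^*$. After changing the signs of $z,u,b$ if necessary, there are continuous functions*

$$X_\pm=\pm z-A(t)+R_\pm(t,w),\qquad (t,w)\in S,$$

*with the following properties.*

*(a) $X_\pm=V_\pm$ at $t=t^*$.*

*(b) $R_+$ and $R_++R_-$ are nonincreasing in $w$.*

*(c) The attacker guarantees $l$ from every position in $S$ at which*

$$q=q^*\quad\text{or}\quad\max X_\pm\ge l. \tag{10}$$

*(d) Along motions in $S$, the function $X_+$ does not increase while $(u,s)=(-1,1)$. The function $X_-$ grows by at most $\varepsilon$ while $u=1$ and the target follows a suitable $\varepsilon$-reply.*

*If $b\ge0$, one can take $X_\pm=V_\pm$, with no change of signs.*

**Proof.** Since $q^*>0$, the concave function $R(t^*,\cdot)$ has a supergradient $\lambda$ at $0$. Changing the signs of $z,u,b$ replaces $R(t,w)$ by $R(t,-w)$ and preserves $P$. So we may assume $\lambda\le0$. Put

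$$\varphi_\pm(w)=\begin{cases}R(t^*,\pm w),&0\le w\le q^*,\\ R(t^*,0)\pm\lambda w,&w<0.\end{cases}$$

Let $R_\pm$ be the function $\rho$ for $t_1=t^*$, $I=(-\infty,\mu]$, $\kappa=\pm1$ and $\varphi=\varphi_\pm$. Lemma 1 gives continuity, and (a) is immediate.

By concavity, the functions $\varphi_\pm(w)\mp\lambda w$ are nonincreasing. A strategy admissible from $w$ is admissible from $w-h$ for $h>0$, and its motions are shifted by $-h$. Hence

$$R_\pm(t,w-h)\ge R_\pm(t,w)\mp\lambda h,$$

which gives (b).

In (c), the case $q=q^*$ was treated above. If $X_\pm\ge l$, the attacker follows the optimal strategy for $R_\pm$, which keeps $q\ge0$. If $q$ reaches $q^*$, it proceeds as in the first case. Otherwise it arrives at $t^*$ in $S$ with $V_\pm=X_\pm\ge l$, and commits.

For (d), note that $\varphi_+$ is nonincreasing and the constraint is one-sided. An open-loop control that is admissible against $s\equiv1$ is therefore admissible against every $s$, with no smaller payoff. Thus $R_+$ is the value of the control problem with $s\equiv1$, and Bellman's principle gives the assertion on $X_+$. The assertion on $X_-$ is Lemma 1(iii).

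For $b\ge0$, the functions $V_\pm$ satisfy (a)–(d) by Lemma 2 and the monotonicity of $P$ in $|w|$. $\square$

We set $X_\pm=V_\pm$ for $t\ge t^*$, and for all $t$ if $t^*$ does not exist.

## 4.2 Comparison of motions

Let $q_0<q^*$. A motion from $(z_0,w_0)$ on an interval $[0,\theta]$ is *restrained* if it stays in $S$ and, almost everywhere,

$$X_+<l\ \Rightarrow\ u=1,\qquad\qquad X_-<l\ \Rightarrow\ s=1. \tag{11}$$

It is a *breakthrough* if, in addition, $q=q^*$ or $X_++X_-\ge2l$ at the instant $\theta$.

The existence of a breakthrough is a one-player reachability problem: all three controls are chosen together, subject to (11). The next lemma shows that a single breakthrough defeats every behavior of the team.

**Lemma 4** *Let $(z^\circ,w^\circ)$ be a breakthrough on $[0,\theta]$ with controls $u^\circ,v^\circ,s^\circ$. Let the attacker use $v=v^\circ$; if $b\ge0$, it may use $v\equiv-1$ instead. Then, for any $u,s$, the resulting motion $(z,w)$ reaches a position satisfying (10) by the instant $\theta$, without leaving $S$ before that.*

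**Proof.** Suppose not. Let $\tau\le\theta$ be the largest instant such that

$$z\le z^\circ\quad\text{and}\quad w\le w^\circ\quad\text{on }[0,\tau].$$

On this interval $q\ge q^\circ\ge0$. Since (10) is not reached, also $q<q^*$ and $X_\pm<l$ there. Write $X_\pm^\circ$ for the values along the breakthrough.

Assume $\tau<\theta$. If $z(\tau)=z^\circ(\tau)$, then Lemma 3(b) gives $X_+^\circ(\tau)\le X_+(\tau)<l$. By continuity and (11), $u^\circ=1$ almost everywhere in a right neighborhood of $\tau$. There

$$\dot z^\circ-\dot z=a(1-u)+b(v^\circ-v)\ge0 .$$

If $w(\tau)=w^\circ(\tau)$, then $z\le z^\circ$ gives $X_-^\circ(\tau)\le X_-(\tau)<l$. So $s^\circ=1$ almost everywhere in a right neighborhood of $\tau$, and there

$$\dot w^\circ-\dot w=d(1-s)+c(v^\circ-v)\ge0 .$$

An inequality that is strict at $\tau$ persists by continuity. Thus both inequalities extend beyond $\tau$, contrary to its definition.

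Hence $\tau=\theta$. At this instant $q^\circ\le q<q^*$ and, by Lemma 3(b), $X_+^\circ+X_-^\circ\le X_++X_-<2l$. This contradicts the definition of a breakthrough. $\square$

## 4.3 Value and strategies

Call the level $l>0$ *attainable* in the following cases:

- $t^*$ does not exist, and $\max V_\pm(0,z_0,w_0)\ge l$;
- $t^*$ exists, and $q_0\ge q^*$;
- $t^*$ exists, $q_0<q^*$, and either $\max X_\pm(0,z_0,w_0)\ge l$ or there is a breakthrough.

For a level that is not attainable and for $\varepsilon>0$, we define the team's *threshold strategy*. Take a partition of $[0,t_f]$ that contains $t^*$, if $t^*$ exists. By uniform continuity, it can be taken so fine that $X_\pm$ oscillate by less than $\varepsilon$ on each step, along any motion in their domain. At the left node of a step, the *alarm* $\pm$ is on if $X_\pm\ge l+\varepsilon$. On that step the team acts as follows.

| Alarms | Defender | Target |
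|---|---|---|
| $+$ only | $u=-1$ | $s=1$ before $t^*$; otherwise an $\varepsilon$-reply for $V_+$ |
| $-$ only | $u=1$ | an $\varepsilon$-reply for $X_-$ |
| none or both | $u=1$ | $s=1$ |

A reply is started at the first node of a run of identical alarms and is kept throughout the run, with a restart at $t^*$. Outside the domain of $X_\pm$ the controls are immaterial for the guarantee.

**Theorem 1** *Let (3) hold and $l>0$. If $l$ is attainable, the attacker guarantees $l$. If it is not, then for every $\varepsilon>0$ the threshold strategy guarantees $l+4\varepsilon$. Consequently, the Reduced Game has a value, and*

$$V=\sup\big(\{0\}\cup\{l>0:\ l\text{ is attainable}\}\big).$$

**Proof.** Let $l$ be attainable. In the first case the attacker commits at once. In the second it homes until $t^*$ and then commits. In the third, either (10) holds initially, or the attacker applies the control $v^\circ$ of a breakthrough and reaches (10) by Lemma 4. It then uses Lemma 3(c).

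Let $l$ not be attainable, and take a feasible motion of the threshold strategy. We claim that

$$X_++X_-\le2l\quad\text{on }[0,t_f]. \tag{12}$$

This follows from $P\le l$ if $t^*$ does not exist, and also for $t\ge t^*$. Before $t^*$, the defender departs from $u=1$ only on steps where $X_+>l$, and the target departs from $s=1$ only on steps where $X_->l$. So the motion is restrained as long as it stays in $S$. There is no breakthrough, so $q<q^*$ and $X_++X_-<2l$ on all of $[0,t^*]$. This proves (12).

By (12), the two alarms are never on together. Neither is on at $t=0$. Fix a sign, and consider the last step on which that alarm is off. At the end of this step, $X_\pm<l+2\varepsilon$. The remaining steps form a single run, which uses at most two $\varepsilon$-replies. By Lemmas 1(iii) and 3(a),(d),

$$\pm z(t_f)=X_\pm(t_f)\le l+4\varepsilon .$$

Every level above the stated supremum is not attainable, so the formula for $V$ follows. $\square$

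# 5 Homing and Continuous Feedback

In this section, $d\equiv0$ or $b\ge0$. The second condition holds whenever $\psi_e\ge0$. Put $\chi(x)=\min\{1,x^+\}$, and consider on $\mathcal D$ the feedback

$$u=1-2\chi\Big(\frac{V_+(t,z,w)-l}{\varepsilon}\Big),\qquad s=1-2\chi\Big(\frac{V_-(t,z,w)-l}{\varepsilon}\Big). \tag{13}$$

It is continuous and respects the bounds. For every measurable $v$, a closed-loop motion exists up to $t_f$ or until it leaves $\mathcal D$; in the latter case the target escapes. If $\inf_{[0,t_f]}c>0$, the feedback is Lipschitz in $(z,w)$ and the motion is unique.

We also use a *sampled form* of (13), which is a strategy with delay. Take a partition on whose steps $V_\pm$ oscillate by less than $\varepsilon$. On each step put $u=-1$ if $V_+\ge l+\varepsilon$ at its left node, and $s=-1$ if $V_-\ge l+\varepsilon$ there. Otherwise the respective control equals $1$. Both forms satisfy

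$$V_+<l\ \Rightarrow\ u=1,\qquad\qquad V_-<l\ \Rightarrow\ s=1. \tag{14}$$

Write $V_\pm^0=V_\pm(0,z_0,w_0)$.

**Lemma 5** *Let $d\equiv0$ or $b\ge0$, and let $V_\pm^0\le l$. If $P\le l$ along a feasible motion of (13), then $|z(t_f)|\le l+\varepsilon$. For the sampled form, the bound is $l+2\varepsilon$.*

**Proof.** Wherever $V_+\ge l+\varepsilon$, we have $V_-\le2l-V_+<l$. So (13) gives $(u,s)=(-1,1)$, and $V_+$ does not increase, by Lemma 2. Hence $V_+$ never exceeds $l+\varepsilon$. Likewise, $(u,s)=(1,-1)$ wherever $V_-\ge l+\varepsilon$, so $V_-\le l+\varepsilon$. In the sampled form the same argument applies at the nodes, and one step adds less than $\varepsilon$. $\square$

**Theorem 2** *Let (3) hold and $b\ge0$.*

*(i) The following strategy guarantees $V$ to the attacker: home until the first instant at which $\max V_\pm\ge V$, and then commit to a side attaining this maximum. Moreover,*

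$$V=\inf_{u(\cdot),\,s(\cdot)}\ \max_{0\le t\le t_f}\ \max_\pm V_\pm(t,z(t),w(t)), \tag{15}$$

*where $(z,w)$ is the homing motion against the open-loop controls $u,s$.*

*(ii) For all $l>V$ and $\varepsilon>0$, every feasible motion of the continuous feedback (13) satisfies $|z(t_f)|\le l+\varepsilon$.*

**Proof.** Take $X_\pm=V_\pm$.

(i) By Theorem 1, each $l\in(0,V)$ is attainable. We show that every homing motion reaches $\max V_\pm\ge l$. This is clear if it holds initially. It also holds if $q\ge q^*$ at some $t\le t^*$, since then $w(t^*)=0$. In the remaining case there is a breakthrough. Homing coincides with $v=-1$ while $q<q^*$ in $S$, so Lemma 4 gives the claim.

Letting $l\uparrow V$ and using continuity on $[0,t_f]$, we see that every homing motion reaches $\max V_\pm\ge V$. For $V=0$, this happens at $t_f$ at the latest. So the stated strategy guarantees $V$, and the right-hand side of (15) is at least $V$. The attacker guarantees that right-hand side by using it as the threshold, so equality holds.

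(ii) The level $l$ is not attainable, so $V_\pm^0<l$. By (14), the motion is restrained as long as it stays in $S$. As in the proof of (12), it follows that $P\le l$ along it. Now apply Lemma 5. $\square$

**Remark 1** *In (13), the target flees by default, and the defender guards the side toward which homing drives $z$. The defender reverses when a pass on the other side becomes dangerous. The target reverses when the defender alone can no longer hold the guarded side.*

# 6 Explicit Formulas for the Value

## 6.1 Non-moving target

**Theorem 3** *Let $d\equiv0$, with arbitrary controllers of the defender and the attacker. Then*

$$R(t,w)=\inf_{\lambda\in\mathbb R}\Big\{\int_t^{t_f}|b-\lambda c|+m|\lambda|-\lambda w\Big\},$$

$$V=\max\Big\{V_+^0,\ V_-^0,\ \max_{0\le t\le t_f}P\big(t,(\mu(t)-q_0)^+\big)\Big\}. \tag{16}$$

*The attacker's strategy of Theorem 2(i) guarantees $V$. The defender's feedback in (13), with $l=V$, yields $|z(t_f)|\le V+\varepsilon$ on all feasible motions.*

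**Proof.** We have

$$R(t,w)=\sup_v\inf_\lambda\Big\{\int_t^{t_f}(b-\lambda c)v+m|\lambda|-\lambda w\Big\}.$$

The controls form a convex weakly compact set, and the expression is affine in $v$ and convex in $\lambda$. The minimax theorem gives the first formula.

Let $l$ be the right-hand side of (16). Under homing, $|w(t)|=(\mu(t)-q_0)^+$. Since $\max V_\pm\ge P$, the homing motion reaches $\max V_\pm\ge l$. So the attacker guarantees $l$.

On any motion, $|\dot w|\le c=-\dot\mu$, and hence $|w(t)|\ge(\mu(t)-q_0)^+$. Thus $P\le l$ along every feasible motion. Lemma 5 gives $V\le l$ and the assertion on the feedback. $\square$

## 6.2 Maneuvering target

Now assume that

$$b\ge0\quad\text{and}\quad b/c\ \text{ is nonincreasing on }[0,t_f]. \tag{17}$$

Let $B$, $C$, $D$ be the integrals of $b$, $c$, $d$ over $[t,t_f]$. Put

$$\Gamma=B-A,\qquad \zeta=\Gamma(t)-z,\qquad \zeta_0=\Gamma(0)-z_0.$$

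Define a continuous nondecreasing function $F$ on $(-\infty,2C(0)]$ by

$$F(x)=2B(\theta),\qquad\text{where}\quad 2C(\theta)=x^+ .$$

Finally, put

$$f(t,\eta)=F\big(2C(t)-\eta\big),\qquad g(t,\eta)=F\big(\eta+2D(t)-2m\big),\qquad \Pi=\Gamma-\tfrac12(f+g).$$

The function $f$ is nonincreasing in $\eta$. The function $g$ is nondecreasing in $\eta$ and nonincreasing in $t$.

**Lemma 6** *Under (3) and (17),*

$$V_+=2\Gamma(t)-\zeta-f(t,q),\qquad V_-=\zeta-g(t,q),\qquad P=\Pi(t,q). \tag{18}$$

**Proof.** In (9), the condition $w(t_f)\le m$ reads $\int_t^{t_f}c(1-v)\ge2C(t)-q$. Under this condition alone, (17) shows that $\int b(1-v)$ is smallest when $1-v$ is concentrated at the end of the interval. That is, $v=1$ before $\theta$ and $v=-1$ after $\theta$, where $2C(\theta)=(2C(t)-q)^+$.

This motion stays in $\mathcal D$. Indeed, by (4), $q$ is nonincreasing with $q(t_f)\ge0$, and $\mu+w$ is nondecreasing before $\theta$. If $\theta<t_f$, then $q=0$ after $\theta$.

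Therefore $R(t,w)=B(t)-F(2C(t)-\mu(t)+w)$. Since $\mu=m+C-D$, substitution into (8) gives (18). $\square$

In particular, $\Pi(t,\cdot)$ is nondecreasing on $[0,\mu(t)]$, and its maximum over $[0,2\mu(t)]$ is attained at $\mu(t)$. Define

$$W_1=\max\ \min\big\{\Pi(t_2,\eta),\ \ \zeta_0-g(t_2,\eta)\big\},$$

$$W_2=\max\ \min\big\{\Pi(t_2,\eta),\ \ \Gamma(t_1)-\tfrac12f(t_1,q_0)-\tfrac12g(t_2,\eta)\big\},$$

where the maxima are taken over $0\le t_1\le t_2\le t_f$ and $0\le\eta\le\mu(t_2)$. The choice $t_1=t_2=t_f$ shows that $W_2\ge0$.

**Theorem 4** *Under (3) and (17),*

$$V=\max\{V_+^0,\ V_-^0,\ W_1,\ W_2\}. \tag{19}$$

**Proof.** We use (4) and

$$\dot\zeta=a(1-u)-b(1+v). \tag{20}$$

*Lower bound.* Clearly $V\ge V_\pm^0$. Let $l$ be $W_1$ or $W_2$, attained at $(t_1,t_2,\eta)$. It suffices to show that every homing motion reaches $\max V_\pm\ge l$. Suppose that $V_\pm<l$ on $[0,t_2]$ along such a motion. Then

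$$\Pi(t_2,q(t_2))<l\le\Pi(t_2,\eta).$$

Homing keeps $w\ge0$, that is, $q\le\mu$. So the last inequality implies $q(t_2)<\eta\le\mu(t_2)$. Thus $w(t_2)>0$, and $v=-1$ on $[0,t_2]$. By (4) and (20), both $q$ and $\zeta$ are nondecreasing there. The inequality $V_-(t_2)<l$ now gives

$$\zeta(t)<l+g(t_2,\eta),\qquad 0\le t\le t_2 .$$

At $t=0$ this contradicts $l=W_1$. At $t=t_1$ it gives

$$l>V_+(t_1)>2\Gamma(t_1)-l-g(t_2,\eta)-f(t_1,q_0),$$

which contradicts $l=W_2$.

*Upper bound.* Let $l$ exceed the right-hand side of (19), and take a feasible motion of the sampled form of (13). By Lemma 5, it suffices to show that $P<l$ along it. Put

$$Q(t)=\max_{[0,t]}q,\qquad \eta(t)=\min\{Q(t),\mu(t)\}.$$

Then $P(t,w(t))\le\Pi(t,\eta(t))$. Suppose that there is an instant with $\Pi(t,\eta(t))\ge l$, and let $t_2$ be the first one. Write $\eta=\eta(t_2)$ and $G=g(t_2,\eta)$.

Call $t>0$ a *record* of a function if its value at $t$ exceeds all earlier values. By (14) and (20), $\zeta$ does not increase while $V_+<l$. So $V_+\ge l$ at every record of $\zeta$. Similarly, $V_-\ge l$ at every record of $q$.

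If $Q(t)>q_0$, the first instant $\tau\le t$ with $q(\tau)=Q(t)$ is a record of $q$. Therefore

$$\zeta(\tau)\ge l+g(\tau,Q(t)). \tag{21}$$

We claim that

$$Q(t)=q_0\quad\text{at every record }t<t_2\text{ of }\zeta. \tag{22}$$

Otherwise (21) and the monotonicity of $g$ give $\zeta(t)\ge\zeta(\tau)\ge l+g(t,q(t))$, that is, $V_-(t)\ge l$. Also $V_+(t)\ge l$. Hence $P\ge l$ at $t$, contrary to the choice of $t_2$.

There are three cases.

*Case (i): $Q(t_2)=q_0$.* Then $\eta\le q_0$, so $f(t_2,q_0)\le f(t_2,\eta)$. The choice $t_1=t_2$ gives $W_2\ge l$.

*Case (ii): $\zeta_0\ge l+G$.* Then $W_1\ge l$.

*Case (iii): $Q(t_2)>q_0$ and $\zeta_0<l+G$.* By (21), $\zeta$ reaches $l+G$ at a first instant $t_1\le t_2$. This instant is a record of $\zeta$ and a limit of earlier records. By (22) and continuity, $q(t_1)\le Q(t_1)=q_0$. Hence

$$l\le V_+(t_1)\le2\Gamma(t_1)-l-G-f(t_1,q_0),$$

and again $W_2\ge l$.

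Each case contradicts the choice of $l$. $\square$

**Remark 2** *The terms $W_1$ and $W_2$ describe threats. A homing attacker forces the target to keep $q<\eta$ until $t_2$, since otherwise the defender cannot cover both sides. This limits the help that the target can give, and so forces the defender to keep $\zeta<l+g(t_2,\eta)$. In $W_1$, this bound fails from the start. In $W_2$, obeying it opens the other side at the instant $t_1$. The upper bound shows that, under (17), longer chains of threats gain nothing.*

# 7 Special Case: Lag Controllers

## 7.1 Cascades of first-order lags

**Proposition 1** *Let the attacker's controller be a cascade of $n\ge0$ first-order lags with positive time constants. Then (17) holds, and $\inf_{[0,t_f]}c>0$.*

**Proof.** The function $\psi_e$ is the convolution of $x^+$ with $n$ one-sided exponentials. It is positive on $(0,\infty)$. It is log-concave, because convolution preserves log-concavity (Prékopa, 1973). Hence $\psi_e(x)/\psi_e(x+t_c)$ is nondecreasing in $x=t_f-t$. $\square$

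For such an attacker, Theorems 2 and 4 give the value and the strategies explicitly. The defender's controller is arbitrary, and the target's is restricted only by (3).

If all three controllers are of first order, with time constants $\tau_i$, then $\psi_i(x)=x-\tau_i(1-e^{-x/\tau_i})$. With $\Psi(x)=x^2/2-x+1-e^{-x}$ and $x=t_f-t$,

$$B=a_e^{\max}\tau_e^2\,\Psi\Big(\frac{x}{\tau_e}\Big),\qquad C=a_e^{\max}\tau_e^2\Big[\Psi\Big(\frac{x+t_c}{\tau_e}\Big)-\Psi\Big(\frac{t_c}{\tau_e}\Big)\Big].$$

The functions $A$ and $D$ have the forms of $B$ and $C$, with the indices $p$ and $T$ respectively.

## 7.2 Examples

Take zero-order controllers with $a_e^{\max}=1$, $a_p^{\max}=1/2$, $a_T^{\max}=1/8$, $t_f=4$, $t_c=1$ and $r=0$. With $x=t_f-t$,

$$\Gamma=\frac{x^2}{4},\qquad \mu=\frac{7(x+1)^2}{16},\qquad F(\xi)=\big(\sqrt{1+\xi^+}-1\big)^2,$$

$$f=F\big((x+1)^2-1-\eta\big),\qquad g=F\Big(\eta+\frac{(x+1)^2}{8}-1\Big),\qquad P(t,0)=\frac{x^2}{4}-\frac{\big((3x-1)^+\big)^2}{16}.$$

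The maximum of $P(t,0)$ is $0.05$. It is attained at $x=0.6$, where $\mu=1.12$ and $g(t,\mu)=0.04$. In particular, $W_1,W_2\le0.05$.

**Example 1: late commitment.** For $z_0=w_0=0$, we have $V_\pm^0=-57/16$, so an immediate commitment guarantees no miss at all. Homing until $x=0.6$ guarantees $V=0.05$.

**Example 2: the target must turn back.** Let $q_0=0$ and $\zeta_0=0.1$. Then $V_+^0=-8.1$ and $V_-^0\approx-0.49$. Since $f(t,0)=x^2$, we have $W_2=0$. The choice $x=0.6$, $\eta=1.12$ gives $V=W_1=0.05$.

The right-hand side of (16) is zero here, so that formula fails for a maneuvering target. If the target only flees ($s\equiv1$), the control $v\equiv-1$ is feasible and gives $|z(t_f)|\ge0.1$ by (20). Optimal cooperation thus reduces the miss by at least half.

**Example 3: two instants are needed.** Let $q_0=0.9$ and $\zeta_0=0$. Then $V_\pm^0<0$ and $W_1\le0$, so $V=W_2$. Restricting $W_2$ to $t_1=t_2$ gives

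$$W_0=\max_t\Pi\big(t,\min\{q_0,\mu(t)\}\big).$$

The maximized function is below $0.042$ where $\mu\le0.9$, exceeds $0.045$ at $x=0.5$, and is negative at $x=4$. So a maximizer $t_1$ is interior, with $q_0<\mu(t_1)$. At $(t_1,q_0)$ we have $\partial_t\Pi=0$, $\partial_\eta\Pi>0$ and $g>0$.

Take $t_2=t_1+h$ and $\eta=q_0+d(t_1)h$, with small $h>0$. To first order in $h$, $\Pi(t_2,\eta)$ increases and $g(t_2,\eta)$ decreases. Hence $W_2>W_0$.

# 8 Conclusions

The linearized defender-attacker-target game with hard control bounds was treated under condition (3), which says that the attacker outmaneuvers the target. For arbitrary controllers, the value was characterized through scalar subgames and a one-player reachability problem, and $\varepsilon$-optimal strategies were constructed for both sides. For an attacker with a nonnegative ramp response, homing followed by one commitment is optimal, and the team approaches the value by a continuous saturated feedback. In this case the control bounds need not be softened in order to obtain a continuous control law.

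The value was found explicitly for a non-moving target with arbitrary controllers, and for a maneuvering target under condition (17). For a maneuvering target without (17), the characterization is exact but is not a closed formula. The case in which (3) fails, and engagements with several defenders, are not covered here.
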